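\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\A{\mathcal A}
\def\N{\mathbb N}
\def\E{\mathbf E}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark.}]}{\end{trivlist}}

\begin{document}
\title{Reducing statistical testing to binary classification without loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the three-sample problem and homogeneity testing reduce to binary classification at the cost of an absolute constant factor in the sample size. For independent observations this holds in every statistical model, down to exponentially small error probabilities: any test, used as a black box, can be turned into a classifier of single observations that does as well on held-out data. The result carries over to recurrent Markov chains and, at constant error, to hidden Markov processes with restarts. As an application, we construct one test on countable alphabets that matches, with $\tilde O(n^{7/6})$ observations, the best symmetric $n$-observation test that knows the two distributions. This improves the exponent $3/2$ of Acharya et al.\ and meets their lower bound.
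\end{abstract}

\section{Introduction}
A convenient way to compare two sources of data is to train a classifier to tell them apart and see how well it does. Ryabko and Mary \cite{RM} showed that this idea gives consistent solutions to the three-sample problem, clustering and homogeneity testing, even for dependent data. Classifier-based tests \cite{Friedman,Kifer,LPO} are now a standard tool. Consistency, however, says nothing about the price of the reduction. A test may use any joint feature of a sample, such as coincidences or algebraic relations between its points, whereas a classifier sees new points one at a time. Moreover, testing is often possible with far fewer observations than are needed to approach the Bayes classifier. It is therefore natural to ask whether the reduction wastes data.

In this work we show that it does not, up to a constant. Suppose that some test recognises, with error $\delta$, which of two distributions generated $m$ points. We construct from it a learning algorithm which, after $O(m)$ additional examples, outputs a classifier whose square loss beats blind guessing by $\Omega(\ln(1/\delta)/m)$. This is exactly the margin that $O(m)$ held-out points can detect with error $\delta$. Nothing is assumed about the test, the distributions or the domain. Thus classifier-based tests attain the minimax sample complexity in every model, including models for which that complexity is unknown.

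The construction has three building blocks. The first is subsampling which, by reverse hypercontractivity \cite{Borell,MORSS}, turns the test into one that randomly labelled data almost never pass. The second is the classical device of betting on the labels according to the conditional probability of passing \cite{Ville,Cover}. We average the bets over all orders of the examples, as in the Shapley value \cite{Shapley}, and obtain a leave-one-out bound for every data set. The third is a pair of martingales, one reversed and one forward, that converts this into a guarantee on new data. That idea is due to Aden-Ali et al.\ \cite{ACSZ}, who used it for realizable PAC learning.

The reduction is also a tool for analysis, because classifiers are easier to bound than arbitrary tests. Acharya et al.\ \cite{ADJOPS} studied how many observations a single test on a discrete alphabet needs in order to compete with every symmetric test that uses $n$ observations and knows the distributions. They proved the bounds $\tilde O(n^{3/2})$ and $\tilde\Omega(n^{7/6})$, and to our knowledge the gap has remained open. We prove that the exponent is $7/6$.

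The closest earlier results on optimality concern particular models. Kim et al.\ \cite{KRSW} treat Gaussian means. Gerber, Han and Polyanskiy \cite{GHP}, building on \cite{GP}, obtain optimal or nearly optimal classifier-based tests for discrete distributions, smooth densities and Gaussian sequences. General reductions from testing to learning \cite{Vadhan,KL} use the hybrid argument. It gives a classification advantage of order $1/m$, which in general takes $m^2$ points to detect. Marcussen, Putterman and Vadhan \cite{MPV} characterize how many points small circuits need to distinguish two fixed distributions. Their reduction is non-uniform, so the amount of training data, which is the main issue here, does not arise.

Some limitations should be stated. Our classifiers are real-valued and are derived from the given test, so we make no claim about any particular off-the-shelf method. The constants are very large. The results on time series do not cover arbitrary stationary ergodic training data.

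{\bf Organisation.} Section~\ref{s:def} fixes the notation, and Section~\ref{s:gain} describes the tests built on a classifier. Section~\ref{s:main} contains the main theorem. Sections~\ref{s:three} and~\ref{s:hom} apply it to the three problems of \cite{RM}, and Section~\ref{s:ts} to time series. Section~\ref{s:univ} establishes the exponent $7/6$.

\section{Notation and definitions}\label{s:def}
The domain $\X$ is an arbitrary measurable space. All functions are measurable, and $Pf:=\int f\,dP$. The letters $C,c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. We write $[t]:=\{1,\dots,t\}$.

A {\em model} is any set $\A$ of pairs $(P,Q)$ of distributions on $\X$. Outside Section~\ref{s:ts}, samples are i.i.d.\ and mutually independent. A {\em labelled example} is a pair $(\xi,\sigma)$, where $\sigma$ is a uniform random sign, $\xi\sim P$ if $\sigma=1$, and $\xi\sim Q$ otherwise. By tossing coins one obtains $l$ labelled examples from $l$ points of each distribution. A {\em classifier} is a function $f:\X\to[-1,1]$. A {\em learner} is a possibly randomized map from data to classifiers.

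\section{The gain of a classifier}\label{s:gain}
\begin{definition}[gain]
The gain of $f$ on $(P,Q)$ is its improvement in square loss over the zero classifier:
$$
G(f):=1-\E(\sigma-f(\xi))^2=Pf-Qf-\tfrac12(Pf^2+Qf^2).
$$
\end{definition}
This is the discrepancy $Pf-Qf$ used in \cite{RM}, penalized by a second moment; see \cite{Kubler} for the link between square loss and test power. The gain is concave, and $|G(f)-G(f')|\le4\E|f(\xi)-f'(\xi)|$.

Put $\gamma_a(u):=u-au^2$, so that $G(f)=2\E\gamma_{1/2}(\sigma f(\xi))$. For a random $u\in[-1,1]$, $a\in[0,1]$ and $|\lambda|\le1/2$ we have
\begin{equation}\label{eq:mgf}
\E e^{\lambda\gamma_a(u)}\le\exp\big(\lambda\,\E\gamma_{a-4\lambda}(u)\big),
\end{equation}
because $|\gamma_a(u)|\le2|u|$ and $e^z\le1+z+z^2$ for $|z|\le1$.

We use two tests, both run on data not used in training. Given samples $X,Y,Z$, the {\em nearest-mean test} attributes $Z$ to whichever of $X$ and $Y$ has its average of $f$ closer to that of $Z$. This is the three-sample test of \cite{RM} for the class $\{f\}$. Given $l$ labelled examples, the {\em hold-out test} declares $P\ne Q$ if $\sum_{i\le l}\gamma_{1/4}(\sigma_if(\xi_i))\ge2\ln(1/\delta)$.

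\begin{lemma}\label{l:eval}
If $P=Q$, the hold-out test errs with probability at most $\delta$ for every $f$. If $G(f)\ge g>0$ and $\Delta:=Pf-Qf$, then:
\begin{itemize}
\item[(i)] $\Delta\ge g$, and the variances of $f$ under $P$ and $Q$ are at most $2\Delta$.
\item[(ii)] An average of $f$ over $l$ points from $P$ or from $Q$ deviates from its mean by $\Delta/4$ or more with probability at most $2e^{-lg/70}$. The nearest-mean test is correct if none of its three averages does so.
\item[(iii)] The hold-out test errs with probability at most $\delta^{-1/8}e^{-lg/32}$.
\end{itemize}
\end{lemma}
\begin{proof}
If $P=Q$ then $\E e^{\gamma_{1/4}(\sigma f)/2}=\E\cosh(f/2)e^{-f^2/8}\le1$, and Markov's inequality applies. Statement (i) follows from the definition of $G$, and (ii) from (i) and Bernstein's inequality. For (iii), use Markov's inequality and \eqref{eq:mgf} with $a=1/4$, $\lambda=-1/16$.
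\end{proof}

\section{Turning a test into a classifier}\label{s:main}
Let $\phi:\mathcal W\times\X^m\to\{0,1\}$. Its first argument is side information $W$, such as training samples and random coins, independent of the second. We say that $\phi$ {\em separates $P$ from $Q$ with error $\delta$} if
$$
\E\phi(W,Z)\ge1-\delta\ \text{ for }Z\sim P^m,\qquad \E\phi(W,Z)\le\delta\ \text{ for }Z\sim Q^m.
$$

\begin{theorem}\label{th:main}
There are absolute constants $C_0,C_1$ such that, for every $\phi$ and every $\delta\in[e^{-m},1/3]$, there is a learner with the following property. For all $P$, $Q$ and $W$ such that $\phi$ separates $P$ from $Q$ with error $\delta$, the learner uses at most $C_0$ independent copies of $W$ and $C_0m$ labelled examples, and its output $\hat f$ satisfies
\begin{equation}\label{eq:main}
\E\exp\big(-C_1m\,G(\hat f)\big)\le\delta^4.
\end{equation}
In particular, $G(\hat f)\ge\ln(1/\delta)/(C_1m)$ with probability at least $1-\delta^3$.
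\end{theorem}

The proof takes three lemmas, one for each building block. The first uses Borell's inequality in the following form \cite{Borell,MORSS}. Let $A,A'$ be uniform random subsets of $[N]$ whose pairs of membership indicators are independent across elements and have correlation $1/3$. Then for any families $\mathcal U,\mathcal V$ of subsets,
\begin{equation}\label{eq:borell}
\Pr(A\in\mathcal U,\ A'\in\mathcal V)\ge\big(\Pr(A\in\mathcal U)\Pr(A'\in\mathcal V)\big)^{3/2}.
\end{equation}

\begin{lemma}\label{l:level}
Let $\epsilon\in[e^{-m},1)$ and $N:=16m$. There is a $[0,1]$-valued function $T$ of $w\in\mathcal W$ and $N$ labelled points, determined by $\phi$ and $\epsilon$, such that:
\begin{itemize}
\item[(i)] for every $w$ and all points $x_1,\dots,x_N$, the average of $T$ over the $2^N$ labellings is at most $\alpha:=3\epsilon^{1/12}$;
\item[(ii)] if $\phi$ separates $P$ from $Q$ with error $\epsilon$, then on $W$ and $N$ labelled examples $\E(1-T)\le\beta:=8\sqrt\epsilon$.
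\end{itemize}
\end{lemma}
\begin{proof}
Fix $w$ and the points. For $S\subset[N]$, let $\bar\phi(S)$ be the average of $\phi(w,x_{i_1},\dots,x_{i_m})$ over all tuples of distinct indices in $S$, with $\bar\phi(S):=1/2$ if $|S|<m$. Let $\psi(A)$ be the average of $\bar\phi(S)$ over all $S\subset A$. Denote by $A_\pm$ the set of indices labelled $\pm1$, and define
$$
T:=\psi(A_+)^r\,(1-\psi(A_-))^r,\qquad r:=\lceil\epsilon^{-1/2}\rceil.
$$

(i) Put $\eta:=\epsilon^{1/4}$, $\mathcal U:=\{A:\psi(A)\ge1-\eta\}$ and $\mathcal V:=\{A:\psi(A)\le\eta\}$. Let $S$ contain each index independently with probability $1/4$. Given $S$, form $A$ and $A'$ independently, by adding to $S$ each remaining index with probability $1/3$. These sets are as in \eqref{eq:borell}. Given either one of them, $S$ is a uniform random subset of it. Hence
$$
\Pr(A\in\mathcal U,\ A'\in\mathcal V)\le\E(1-\bar\phi(S))\mathbb I_{A\in\mathcal U}+\E\bar\phi(S)\mathbb I_{A'\in\mathcal V}\le2\eta.
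$$
By \eqref{eq:borell}, one of $\mathcal U,\mathcal V$ has probability at most $(2\eta)^{1/3}$. Under a random labelling each of $A_\pm$ is uniform, and $T\le e^{-r\eta}\le e^{-1/\eta}\le\eta$ unless both $A_+\in\mathcal U$ and $A_-\in\mathcal V$. So the average of $T$ is at most $(2\eta)^{1/3}+\eta\le\alpha$.

(ii) The size of a uniform subset of $A_+$ is binomial with parameters $N$ and $1/4$, so it is below $m$ with probability at most $e^{-m}$. Thus $\E(1-\psi(A_+))\le2\epsilon$, and likewise $\E\psi(A_-)\le2\epsilon$. Therefore $\E(1-T)\le4r\epsilon\le\beta$.
\end{proof}

From now on we omit $w$. For a list $D$ of $t\ge N$ labelled points, let $T_t(D)$ be the average of $T$ over all ordered selections of $N$ of them. The function $T_t$ is symmetric and inherits property~(i).

Given a list $D'$ of $t-1$ labelled points and a new point $x$, define $f(x;D')$ as follows. Put all $t$ points in a uniformly random order. Keep the labels of the points before $x$, give $x$ the label $\pm1$, and give independent random signs to the points after $x$. Let $M^\pm$ be $\alpha$ plus the average of $T_t$ over these signs. Set
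\begin{equation}\label{eq:f}
f(x;D'):=\E_{\rm order}\,\frac{M^+-M^-}{M^++M^-}.
\end{equation}
This is a classifier, and it does not depend on the order of $D'$.

\begin{lemma}\label{l:loo}
For every $D=(x_i,\sigma_i)_{i\le t}$, writing $D_{-i}$ for $D$ without its $i$th element,
$$
\sum_{i\le t}\gamma_{1/4}\big(\sigma_if(x_i;D_{-i})\big)\ge\ln\frac{\alpha+T_t(D)}{2\alpha}.
$$
\end{lemma}
\begin{proof}
For $A\subset[t]$, let $M(A)$ be $\alpha$ plus the average of $T_t$ when the labels outside $A$ are replaced by random signs. Then $M(\emptyset)\le2\alpha$ and $M([t])=\alpha+T_t(D)$.

Fix an order. Let $A_i$ be the set of indices before $i$, and let $h_i$ be the ratio in \eqref{eq:f} for $x_i$ and this order. Since $M(A_i)=(M^++M^-)/2$, we have $M(A_i\cup\{i\})=M(A_i)(1+\sigma_ih_i)$. Therefore
$$
\sum_i\ln(1+\sigma_ih_i)=\ln\big(M([t])/M(\emptyset)\big).
$$
Now use $\ln(1+u)\le\gamma_{1/4}(u)$ on $(-1,1]$, average over the order, and apply the concavity of $\gamma_{1/4}$.
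\end{proof}

Take $2N$ labelled examples, and let $D_t$ be the first $t$ of them. The learner outputs
\begin{equation}\label{eq:fhat}
\hat f:=\frac1{4N}\sum_{t=N+1}^{2N}f_t,\qquad f_t:=f(\cdot\,;D_{t-1}).
\end{equation}

\begin{lemma}\label{l:mart}
If $\alpha\le1/4$ and $\E(1-T)\le\beta$, then
$\E e^{-NG(\hat f)/128}\le\big((4\alpha)^{1/256}+4\beta\big)^{1/2}$.
\end{lemma}
\begin{proof}
Put $u_t:=\sigma_tf_t(\xi_t)$ and $b_t:=\frac1t\ln\frac{\alpha+T_t(D_t)}{2\alpha}$. With sums over $N<t\le2N$, define
$$
B:=\sum b_t,\qquad S:=\sum\gamma_{3/16}(u_t),\qquad V:=\sum\E[\gamma_{1/8}(u_t)\mid W,D_{t-1}].
$$
The $t$th term of $V$ equals $2G(f_t/4)$, so $NG(\hat f)\ge V/2$ by concavity. Applying \eqref{eq:mgf} conditionally with $\lambda=1/64$, for $t=2N,\dots,N+1$ in turn, gives $\E e^{(S-V)/64}\le1$.

Let $\mathcal R_t$ consist of the events determined by $(W,D_{2N})$ that are invariant under permutations of the first $t$ examples. Given $\mathcal R_t$, the variable $u_t$ is uniform over the $t$ leave-one-out values in Lemma~\ref{l:loo}. Thus $\E[\gamma_{1/4}(u_t)\mid\mathcal R_t]\ge b_t$, and \eqref{eq:mgf} with $\lambda=-1/64$ gives
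$$
\E\big[e^{(b_t-\gamma_{3/16}(u_t))/64}\mid\mathcal R_t\big]\le1.
$$
For $s>t$ both $u_s$ and $b_s$ are $\mathcal R_t$-measurable. Conditioning on $\mathcal R_{N+1},\dots,\mathcal R_{2N}$ in turn, we get $\E e^{(B-S)/64}\le1$. Two applications of the Cauchy--Schwarz inequality now give
$$
\E e^{(B-V)/128}\le1,\qquad \E e^{-V/256}\le\big(\E e^{-B/128}\big)^{1/2}.
$$
Finally, $1-T_t(D_t)=\E[1-T(D_N)\mid\mathcal R_t]$ is a reversed martingale. By Doob's inequality, with probability at least $1-2\beta$ all the $T_t(D_t)$ are at least $1/2$, and then $B\ge\frac12\ln\frac1{4\alpha}$. In any case $B\ge-\ln2$. Hence $\E e^{-B/128}\le(4\alpha)^{1/256}+4\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Replace $\phi$ by the majority of $2k+1$ runs, each with its own copy of $W$ and its own $m$ points. Since $\delta\le1/3$, the error is at most $(4\delta(1-\delta))^k\le\epsilon:=\delta^{k/10}$. Also $\epsilon\ge e^{-(2k+1)m}$. Apply Lemmas~\ref{l:level} and~\ref{l:mart} to the majority test, so that $N=16(2k+1)m$. For a large enough absolute constant $k$ we have $\alpha\le1/4$, and the bound of Lemma~\ref{l:mart} is at most $6\epsilon^{1/6144}\le\delta^4$. This is \eqref{eq:main} with $C_1=(2k+1)/8$. The last statement follows by Markov's inequality.
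\end{proof}

The learner accesses the data only through calls to $\phi$, and it preserves computational efficiency.

\begin{claim}
One can obtain gain at least $\ln(1/\delta)/(2C_1m)$, with probability at least $1-2\delta^3$, by a classifier that is evaluated with ${\rm poly}(m,1/\delta)$ operations and calls to $\phi$.
\end{claim}
\begin{proof}
Each $M^\pm-\alpha$ is the probability of an event that can be simulated with $2r$ calls to the majority test. The ratio in \eqref{eq:f} is $\alpha^{-1}$-Lipschitz in each argument on $[\alpha,\infty)^2$. Sample $j$ values of $t$ and of the order, and for each of them estimate $M^\pm$ by $j$ simulations. Use the same random choices for all $x$. The resulting classifier satisfies $\E|\tilde f(x)-\hat f(x)|\le C/(\alpha\sqrt j)$ for every $x$. Hence $\E|G(\tilde f)-G(\hat f)|\le C/(\alpha\sqrt j)$, and by Markov's inequality a polynomial $j$ suffices.
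\end{proof}

\section{The three-sample problem}\label{s:three}
The data are $X\sim P^n$, $Y\sim Q^n$ and a sample $Z$ drawn from $P^m$ or from $Q^m$, and one has to say which \cite{Gutman,RM,GP}. The pair $(P,Q)\in\A$ is unknown. The error of a test is the supremum of its error probability over $\A$ and the two cases.

\begin{theorem}\label{th:three}
Let $\A$ be any model, $m\le n$ and $e^{-m}\le\delta\le1/3$. Each of the following implies the others with $(n,m)$ replaced by $(Cn,Cm)$.
\begin{itemize}
\item[(a)] Some test with sample sizes $(n,m)$ has error at most $\delta$.
\item[(b)] Some learner, given $n$ points from each distribution, attains gain at least $\ln(1/\delta)/m$ with probability at least $1-\delta/2$, for every pair in $\A$.
\item[(c)] The nearest-mean test, with a classifier learned from parts of $X$ and $Y$, has error at most $\delta$ with sample sizes $(n,m)$.
\end{itemize}
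\end{theorem}
\begin{proof}
To get (b) from (a), apply Theorem~\ref{th:main} with $W$ consisting of $X$, $Y$ and the coins of the test. To get (c) from (b), apply Lemma~\ref{l:eval}(ii) with $l=Cm$. The error is at most $\delta/2+6\delta^{C/70}\le\delta$. Clearly (c) implies (a).
\end{proof}

\begin{remark}
The range $m>n$ is covered by classifying pairs, provided $\A$ is closed under exchanging $P$ and $Q$, and $\delta\ge e^{-n}$. Indeed, with side information $W\sim P^m$, a three-sample test separates $P\times Q$ from $Q\times P$ using $n$ pairs. Take the copies of $W$ from $Z$, and learn to tell $(Z_i,Y_i)$ from $(Y_i,Z_i)$ on further points. If $Z$ comes from $P$, the hold-out test detects the gain with $Cn$ pairs. If $Z$ comes from $Q$, the two classes have the same law.

Real-valued outputs cannot be dispensed with. Even for known $P$ and $Q$, reducing each observation to one bit can cost a logarithmic factor \cite{PJL}.
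\end{remark}

\section{Homogeneity testing and clustering}\label{s:hom}
A homogeneity test receives two samples and decides whether their distributions coincide.

\begin{theorem}\label{th:hom}
Let $m\le n$ and $e^{-m}\le\delta\le1/3$. Suppose that some homogeneity test with sample sizes $n$ and $m$ errs with probability at most $\delta$ on $(P,P)$ and on $(P,Q)$, for every $(P,Q)\in\A$. Then a learner followed by the hold-out test, with sample sizes $Cn$ and $Cm$, errs with probability at most $\delta$ on $\A$ and on every pair of equal distributions.
\end{theorem}
\begin{proof}
With its first sample as side information, the test separates $P$ from $Q$. Apply Theorem~\ref{th:main}, and then Lemma~\ref{l:eval} with $l=Cm$.
\end{proof}

Now consider clustering $K$ samples by their distributions, when the number of clusters is unknown and any two different distributions form a pair in $\A$. For $K=2$ this is homogeneity testing. Suppose that this case can be solved with samples of size $n$ and error $\delta\in[e^{-n},1/3]$. Reduce the error to $\delta^3$ by a majority vote, apply Theorem~\ref{th:hom}, and join two samples whenever the hold-out test finds no difference. By the union bound, this clusters any $K\le1/\delta$ samples of size $Cn$ with error at most $\delta$.

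\section{Time series}\label{s:ts}
The simplest extension is to Markov chains started at a state that is recurrent for all chains in the model. A trajectory observed until its $n$th return is a sequence of $n$ i.i.d.\ excursions, and every test is a function of them. So Theorems~\ref{th:three} and~\ref{th:hom} hold as stated, with $\X$ the space of excursions and lengths counted in returns. No mixing rate is required.

When the regenerations are hidden, one can classify windows, as in \cite{RM}. Say that a process has {\em restart rate} $\omega\in(0,1)$ if it is a function of a stationary Markov chain with marginal $\pi$ and kernel $\omega\pi+(1-\omega)\Pi$, for some kernel $\Pi$. For example, every hidden Markov process whose finite hidden chain has positive transition probabilities is of this kind, whatever its emission laws.

\begin{theorem}
Let $\A$ be any set of pairs of processes with restart rate $\omega$, and let $1/\omega\le m\le n$. Suppose that some three-sample test has error at most $1/4$ on independent trajectories of lengths $n,n,m$. Then so does, with lengths $Cn,Cn,Cm$, a nearest-mean test whose learned classifier acts on windows of mean length $20\sqrt{m/\omega}$.
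\end{theorem}
\begin{proof}
Let a window be a stationary stretch whose length is geometric with parameter $b:=\sqrt{\omega/m}/20$. Concatenating independent windows only changes the restart probability from $\omega$ to $\omega+(1-\omega)b$. Over $m$ steps, the relative entropy between the two laws of the restart indicators is at most $mb^2/\omega=1/400$. By Pinsker's inequality the total variation distance is below $1/24$. By Markov's inequality, $m':=\lceil24mb\rceil+1\le4\sqrt{m\omega}$ windows cover $m$ steps, except with probability $1/24$.

Thus the given test, with its two training trajectories as side information, separates the two laws of a window from $m'$ windows with error $1/3$. Theorem~\ref{th:main} and Lemma~\ref{l:eval} give a nearest-mean test with error at most $1/10$. It uses $O(1)$ independent training trajectories and $O(m')$ independent windows.

Cut these pieces from single trajectories, leaving gaps of length $\lceil\ln(Cm')/\omega\rceil$. With probability at least $0.99$ every gap contains a restart, and given this event the pieces are independent with the required laws. The expected total length of the windows and gaps is $O(m'/b+m'^2/\omega)=O(m)$. Markov's inequality completes the proof.
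\end{proof}

Finally, the reduction makes a test designed for independent data usable when the third sample is highly dependent. This is the usual situation when training data are simulated and $Z$ is observed. Here $Z_t$ may be a sliding window of the observed series.

\begin{theorem}
Assume (a) of Theorem~\ref{th:three}, and run the resulting nearest-mean test with i.i.d.\ samples $X,Y$ of size $Cn$. Let $Z_1,Z_2,\dots$ be stationary, independent of $X,Y$, with marginal $P$ or $Q$. If $Z$ is ergodic, then with probability at least $1-\delta$ the test errs on $Z_1,\dots,Z_l$ for only finitely many $l$. If $\Var\sum_{t\le l}h(Z_t)\le\tau l\Var h(Z_1)$ for all bounded $h$, then its error at length $l$ is at most
$$
\delta+\frac{C\tau m}{l\ln(1/\delta)}.
$$
\end{theorem}
\begin{proof}
With probability at least $1-\delta$, we have $G(\hat f)\ge\ln(1/\delta)/(C_1m)$ and the averages over $X$ and $Y$ are within $\Delta/4$ of their means. The first statement then follows from the ergodic theorem. By Lemma~\ref{l:eval}(i) and Chebyshev's inequality, the average over $Z$ deviates by $\Delta/4$ with probability at most $32\tau/(l\Delta)$, which gives the second.
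\end{proof}

\section{Testing without a model}\label{s:univ}
Let $\X=\N$. A test is {\em symmetric} if its answer is unchanged when the same permutation of the symbols is applied to all samples. Let $n^*(p,q)$ be the least $n$ for which a symmetric three-sample test, with all sample sizes $n$, has error at most $1/3$ on the single pair $(p,q)$. This test may depend on $p$ and $q$. A symmetric homogeneity test applied to $X$ and $Z$ is such a test, so the benchmark covers both problems.

\begin{theorem}\label{th:univ}
For every $n\ge2$ there is a homogeneity test with samples of size $Cn^{7/6}\ln^3n$ that errs with probability at most $1/3$ whenever $p=q$ or $n^*(p,q)\le n$. It also solves the three-sample problem for all pairs with $n^*(p,q)\le n$. For infinitely many $n$, either guarantee requires samples of size $cn^{7/6}/\ln^{1/6}n$.
\end{theorem}

The lower bound is essentially that of \cite{ADJOPS}, and is included for completeness. The chi-squared statistic below comes from \cite{ADJOPS,CDVV}. Comparing the behaviour of a symmetric rule at similar coordinates is a theme of compound decision theory \cite{GR}. What makes it sufficient here is Theorem~\ref{th:main}, which replaces an arbitrary test by a gain that is a sum over symbols.

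\begin{proof}
Put $\nu:=C_2n$, $\ell:=\ln\nu$ and $R:=\nu^{1/6}\ell^3$, with $C_2$ large. All $o(1)$ terms refer to $\nu\to\infty$ and are uniform in $p,q$, so they are made small by the choice of $C_2$. For $B\subset\N$ let
$$
\lambda(B):=\nu\,\frac{p(B)+q(B)}2,\qquad\theta(B):=\frac{p(B)-q(B)}{p(B)+q(B)},\qquad s(B):=\lambda(B)\theta(B)^2,
$$
with $0/0:=0$. Write $\lambda_x,\theta_x,s_x$ for singletons. Then $\nu G(f)=\sum_x\lambda_x(2\theta_xf_x-f_x^2)$.

{\em The test.} Draw a pilot sample of Poisson$(2\nu)$ labelled examples, and let $K_x$ be the count of $x$ in it. Retain each example with probability $1/2$. Let $z_x=(a_x,b_x)$ count the retained copies of $x$ with labels $1$ and $-1$. Call $x$ {\em heavy} if $K_x\ge\ell^2$. Partition the other symbols into $O(\ell^4)$ {\em cells} by the value of $z_x$.

Sort the heavy symbols into classes by $\lfloor\log_{1+\kappa}K_x\rfloor$, where $\kappa:=\nu^{-1/3}/\ell$. Split each class greedily into {\em groups} of total count at most $\nu^{2/3}$; a symbol with a larger count forms a group by itself. Let $J$ be the number of cells and groups, and let $M_g$ be the number of symbols in a group $g$.

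Next draw Poisson$(R\nu)$ fresh examples. For a set $B$, let $k_B$ be the number of them in $B$ and $d_B$ the sum of their labels. Put $U_B:=d_B^2/k_B-1$, or $0$ if $k_B=0$. Declare $p\ne q$ if
\begin{equation}\label{eq:test}
\sum_BU_B>10\sqrt J,\quad\text{or}\quad\sum_gM_g^{-1/2}\sum_{x\in g}U_x>10\sqrt J,\quad\text{or}\quad\max_{x\ \rm heavy}U_x>4\ell,
\end{equation}
where $B$ runs over cells and groups. The test needs more than $2R\nu$ examples with probability $o(1)$, and in that case it answers arbitrarily.

Given $k_B=k\ge1$, the variable $U_B=k^{-1}\sum_{i\ne j}\sigma_i\sigma_j$ has mean $(k-1)\theta(B)^2$ and variance at most $2+4k\theta(B)^2$. Since $k_B$ is Poisson with mean $R\lambda(B)$,
\begin{equation}\label{eq:U}
\E U_B\ge\theta(B)^2(R\lambda(B)-1),\qquad\Var U_B\le2+5Rs(B).
\end{equation}
The variables for disjoint sets are independent. If $p=q$, they have mean zero, so each of the first two events in \eqref{eq:test} has probability at most $1/50$. The third has probability $o(1)$, by Hoeffding's inequality and the union bound.

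{\em When the test succeeds.} Call the pilot {\em regular} if $\sum_xK_x\le3\nu$ and $\lambda_x\le K_x\le4\lambda_x$ for all heavy $x$. This has probability $1-o(1)$. Indeed, at most $8\nu$ symbols have $\lambda_x\ge\ell^2/8$, and each violates the bounds with probability at most $2e^{-\ell^2/32}$. Any other symbol is heavy with probability at most $(2e\lambda_x/\ell^2)^{\ell^2}\le\lambda_x(e/4)^{\ell^2-1}$, and $\sum_x\lambda_x=\nu$.

For a regular pilot $J\le C\nu^{1/3}\ell^2$, so $\sqrt J=o(R/\ell)$. Put $\Sigma_g:=\sum_{x\in g}s_x$. By \eqref{eq:U}, $\E U_B\ge Rs(B)/2$ for every nonempty set of heavy symbols, and $\E U_B\ge Rs(B)-1$ for every cell. Chebyshev's inequality shows that the test rejects with probability $1-o(1)$ if
\begin{equation}\label{eq:alt}
\sum_Bs(B)\ge1,\quad\text{or}\quad\sum_g\Sigma_g/\sqrt{M_g}\ge1/\ell,\quad\text{or}\quad\max_{x\ \rm heavy}s_x\ge1/\ell^2.
\end{equation}

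{\em A symmetric classifier.} Let $n^*(p,q)\le n$. Run the learner of Theorem~\ref{th:main} for the corresponding test, with $m=n$ and $\delta=1/3$, on the retained examples. If there are too few of them, which has probability $o(1)$, output $0$. Let $f$ be the conditional expectation of the output given $z=(z_x)_{x\in\N}$. The learner only calls a symmetric test, so
\begin{equation}\label{eq:sym}
f_x(z)=f_y(z^{xy}),
\end{equation}
where $z^{xy}$ is $z$ with the coordinates $x$ and $y$ exchanged.

Let $\E'$ denote expectation given all the $K_x$ and given $z_x$ for the symbols that are not heavy. By concavity of $G$, Jensen's inequality and \eqref{eq:main}, we have $\E\exp(-C_1n\,\E'G(f))\le3^{-4}+o(1)$. Hence, for large $C_2$, with probability at least $0.9$ the pilot is regular and
\begin{equation}\label{eq:big}
\nu\,\E'G(f)\ge3.
\end{equation}
It remains to show that \eqref{eq:alt} then holds. Suppose that all three of its conditions fail.

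{\em Bounding the gain.} By \eqref{eq:sym}, $f$ is constant on each cell $B$, so the cell contributes at most $s(B)$ to $\nu G(f)$. For a group $g$ put
$$
w_x:=\frac{\lambda_x}{\lambda(g)},\qquad\bar f_x:=\E'f_x,\qquad\bar f_g:=\sum_{x\in g}w_x\bar f_x,\qquad v_g^2:=\sum_{x\in g}w_x\E'f_x^2.
$$
Since $|\bar f_g|\le v_g$, we have $2\lambda(g)\theta(g)\bar f_g\le2s(g)+\lambda(g)v_g^2/2$. So the contribution of $g$ to $\nu\E'G(f)$ is at most
\begin{equation}\label{eq:contr}
2s(g)-\tfrac12\lambda(g)v_g^2+2\sum_{x\in g}\lambda_x\theta_x(\bar f_x-\bar f_g).
\end{equation}
The last sum vanishes if $M_g=1$. Otherwise let $K:=\min_{x\in g}K_x$ and $\eta:=\kappa\sqrt K$. By construction and regularity, for $x\in g$,
$$
K_x-K\le\eta\sqrt K,\qquad\eta^2M_g\le\ell^{-2},\qquad w_x\le8/M_g,\qquad K_x\theta_x^2\le4s_x\le4\ell^{-2}.
$$

Under $\E'$ the heavy coordinates of $z$ are independent, and $z_x$ has law $\mu_{K_x,\theta_x}$, where
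$$
\mu_{j,\theta}(a,b)=\frac{j!}{a!\,b!\,(j-a-b)!}\,2^{-j-a-b}(1+\theta)^a(1-\theta)^b.
$$
Call $(a,b)$ {\em typical} if both entries are within $3\sqrt{K\ell}$ of $K/4$. By Hoeffding's inequality, each $z_x$ with $x\in g$ is typical except with probability $O(\nu^{-4})$. At a typical point, increasing $j\in[K,K_x)$ by one multiplies $\mu_{j,\theta}$ by
$$
\frac{j+1}{2(j+1-a-b)}=1+O\big(\sqrt{\ell/K}\big).
$$
Also $a\ln(1+\theta_x)+b\ln(1-\theta_x)=O(\sqrt{\ell s_x})$. Therefore, at typical points,
$$
\big|\ln(\mu_{K_x,\theta_x}/\mu_{K,0})\big|\le C\sqrt\ell\,(\eta+\sqrt{s_x})=o(1).
$$
For $x,y\in g$, compare the laws of $z$ and $z^{xy}$ on the event that both coordinates are typical. With \eqref{eq:sym} this gives
$$
|\bar f_x-\bar f_y|\le C\sqrt\ell\,\big(\eta+\sqrt{s_x}+\sqrt{s_y}\big)\,\E'|f_y|+O(\nu^{-4}).
$$
Average over $y$ with the weights $w_y$ and apply the Cauchy--Schwarz inequality:
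$$
|\bar f_x-\bar f_g|\le C\sqrt\ell\,v_g\Big(\eta+\sqrt{s_x}+\sqrt{\Sigma_g/M_g}\Big)+O(\nu^{-4}).
$$
We have $\lambda_x|\theta_x|\le\sqrt{8\lambda(g)s_x/M_g}$ and $\sum_{x\in g}\sqrt{s_x}\le\sqrt{M_g\Sigma_g}$. So the last term of \eqref{eq:contr} is at most
$$
C\sqrt{\ell\lambda(g)}\,v_g\Big(\eta\sqrt{\Sigma_g}+\Sigma_g/\sqrt{M_g}\Big)+O(\lambda(g)\nu^{-4}).
$$
Maximizing over $v_g$, using $\eta^2\le\ell^{-2}/M_g$ and summing, we obtain
$$
\nu\,\E'G(f)\le2\sum_Bs(B)+C\ell\sum_g\frac{\ell^{-2}\Sigma_g+\Sigma_g^2}{M_g}+O(\nu^{-3})\le2+O(1/\ell).
$$
This contradicts \eqref{eq:big} and proves the upper bound. For the three-sample problem, apply the test to $X$ and $Z$.

{\em The lower bound.} Let $p_j$ be proportional to $j$ for $k<j\le3k$, and let $n:=\lceil C_3k^3\ln k\rceil$. Split the symbols into $k$ pairs. For $e\in\{\pm1\}^k$, obtain $q_e$ by moving mass $e_iC_3/(k\sqrt n)$ within the $i$th pair. For large $C_3$ and $k$, ranking the counts in $X$ identifies every symbol with probability $0.99$, and the likelihood-ratio test on $Z$ then has error at most $0.01$. This procedure is symmetric, so $n^*(p,q_e)\le n$.

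For uniformly random $e,e'$ and some $0\le c_i\le C/(kn)$,
$$
1+\chi^2\big(\E_eq_e^{\,l}\,\big\|\,p^l\big)=\E\Big(1+\sum_ic_ie_ie_i'\Big)^l\le\exp\big(Cl^2/(kn^2)\big).
$$
So with samples of size $cn\sqrt k$, the data in every case of either problem, averaged over $e$, are within $0.1$ in total variation of data drawn entirely from $p$. No test can then have error at most $1/3$. Finally, $n\sqrt k\ge cn^{7/6}/\ln^{1/6}n$.
\end{proof}

\end{document}
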